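# Sparse Graphs Attain the Maximum Return Time Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The return time entropy of a Markov chain measures how hard it is for an intruder watching one location to predict when a patrolling robot will come back. With unit travel times, it is bounded by an explicit function of the stationary distribution. Independent sampling on the complete graph attains this bound. This paper asks how much of the complete graph is needed, and how many chains attain the bound.

For every stationary distribution on $n$ nodes, we construct a directed graph with $O(n\log^2 n)$ edges on which the bound is attained exactly. This is optimal up to the logarithmic factor. For the uniform distribution, every out-degree is $O(\log^2 n)$, and no family of vertex-transitive chains attains the bound with bounded degree. On the complete graph, the maximizer is unique only for $n\le 3$. In general, the maximizers form a set of dimension $n^2-2n^{3/2}+O(n^{5/4})$.

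## I. Introduction

*Problem description and motivation.* Duan, George and Bullo [1] proposed to design patrols by maximizing the entropy of their first return times. The best possible outcome is a geometric return time at every node, so that waiting teaches a local observer nothing. A robot achieves this by drawing each location independently of the last, but it then needs a direct route between every two locations. An intruder who watches one node sees very little of this independence. We therefore ask whether the same effect is possible with far fewer routes.

*Literature review.* The upper bound and its attainment on the complete graph are proved in [1, Section III-C], and the abstract of [1] describes that optimum as unique. The survey [2] reports the same solved case. John *et al.* [3] improve patrols on sparse graphs by giving the robot additional internal states. Here the robot has one state per node. To our knowledge, attainment of the bound on sparse graphs has not been studied.

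Chains attaining the bound turn out to reach stationarity in finitely many steps, a property studied by Brosh and Gerchak [4]. The walk on a de Bruijn graph has this property with bounded degree [5], but its return times are not geometric. Vyshnevetskiy and Zhmud' [6] found nonuniform random walks with this property on most nonabelian groups. By Theorem 5 below, their walks do attain the bound, so non-uniqueness for certain uniform distributions is implicit in [6].

We borrow three techniques. Our construction combines the state splitting of Williams [7] with the linear-algebraic rounding of Beck and Fiala [8]. Our obstruction for symmetric chains reduces a finitely generated ring modulo a prime, as in Zalesskii's work on traces of idempotents [9].

*Contributions.* First, we characterize the chains that attain the bound and derive necessary conditions on their graphs. Second, we construct such a chain with $O(n\log^2 n)$ transitions for every stationary distribution. Third, we prove that vertex-transitive chains need unbounded degree. Fourth, we determine the dimension of the set of maximizers on the complete graph, with a sharp second-order term.

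*Paper organization.* Section II states the problems, and Section III describes the equality case of the bound. Section IV treats sparse graphs and Section V treats the complete graph. Section VI returns to the intruder, and Section VII lists what remains open.

### Notation and useful lemmas

We write $\mathbf 1$ for the all-ones vector, $e_i$ for the standard basis vectors, and $\operatorname{nnz}(P)$ for the number of nonzero entries of $P$. Self-loops count as edges. Dimension means the dimension of a real semialgebraic set. All implied constants are absolute. We use three standard facts.

**Lemma 1** (Rounding under linear constraints [8]). *If a system of $r$ linear equations has a solution in $[0,1]^d$, then it has one with at most $r$ coordinates in $(0,1)$.*

Indeed, if more than $r$ coordinates are fractional, some nonzero kernel vector is supported on them. Move along it until another coordinate reaches $0$ or $1$, and repeat.

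**Lemma 2** (Dimension and fibers [10, Chapter 4]). *Let $f:S\to T$ be a surjective semialgebraic map whose fibers have dimension at most $e$. Then $\dim T\le\dim S\le \dim T+e$. If all fibers have dimension $e$, then $\dim S=\dim T+e$.*

**Lemma 3** (Similarity classes; see [11, Chapter VIII]). *Let $M\in\mathbb R^{m\times m}$ be nilpotent and put $\mu_j=\operatorname{rank}M^{j-1}-\operatorname{rank}M^j$. The matrices similar to $M$ form a smooth semialgebraic manifold $\mathcal O(M)$ of dimension $m^2-\sum_j\mu_j^2$. Its tangent space at $N$ is $\{XN-NX: X\in\mathbb R^{m\times m}\}$.*

## II. Problem formulation

Let $\pi>0$ be a probability vector on $V=\{1,\dots,n\}$, where $n\ge2$, and put $\Pi=\mathbf 1\pi^\top$. Let $P=(p_{ij})$ be a stochastic matrix with $\pi^\top P=\pi^\top$. Its graph has an edge $(i,j)$ whenever $p_{ij}>0$. Every edge takes one unit of time, and $T_{ii}$ denotes the first return time to $i$.

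For irreducible $P$, the return time entropy and its upper bound from [1] are

$$
\mathbb J(P)=\sum_{i}\pi_i\,\mathbb H(T_{ii})\;\le\;\mathbb J^*(\pi)=-\sum_i\big(\pi_i\log\pi_i+(1-\pi_i)\log(1-\pi_i)\big),
$$

where $\mathbb H$ is the Shannon entropy.

**Definition 4** (Perfect chains). The chain $P$ is *perfect* if it is irreducible and $\mathbb J(P)=\mathbb J^*(\pi)$. The set of perfect chains with stationary distribution $\pi$ is $\mathcal M_\pi$.

Since $\Pi$ is perfect, $\mathcal M_\pi$ is the set of maximizers on the complete graph. The formulation in [1] also requires probability at least $\epsilon$ on each edge. A perfect chain solves that problem on its own graph for all sufficiently small $\epsilon$.

**Problem 1** (Sparsity). Given $\pi$, how few edges can a perfect chain have?

**Problem 2** (Multiplicity). Given $\pi$, how large is $\mathcal M_\pi$?

## III. Properties of perfect chains

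### A. An algebraic characterization

Define
$$
\mathcal Z_n=\{N\in\mathbb R^{n\times n}: (N^k)_{ii}=0\text{ for all } i \text{ and all } k\ge1\}.
$$
Every $N\in\mathcal Z_n$ is nilpotent, because all its powers have trace zero.

**Theorem 5** (Equality in the upper bound). *For a stochastic matrix $P$ with $\pi^\top P=\pi^\top$, the following are equivalent:*

*(i) $P$ is perfect;*

*(ii) $\mathbb P(T_{ii}=k)=\pi_i(1-\pi_i)^{k-1}$ for all $i$ and all $k\ge1$;*

*(iii) $(P^k)_{ii}=\pi_i$ for all $i$ and all $k\ge1$;*

*(iv) $P-\Pi\in\mathcal Z_n$.*

*Proof.* Put $N=P-\Pi$. Since $N\Pi=\Pi N=0$, we have $P^k=\Pi+N^k$. Thus (iii) and (iv) are equivalent. They imply $P^n=\Pi>0$, and hence irreducibility.

The renewal equation states that $\sum_{k\ge0}(P^k)_{ii}z^k=1/(1-\mathbb E[z^{T_{ii}}])$ for $|z|<1$. This series equals $1+\pi_iz/(1-z)$ exactly when $\mathbb E[z^{T_{ii}}]=\pi_iz/(1-(1-\pi_i)z)$. Thus (ii) and (iii) are equivalent.

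Finally, let $P$ be irreducible and let $\gamma_i$ be the law in (ii). Both $T_{ii}$ and $\gamma_i$ have mean $1/\pi_i$, and $\log\gamma_i(k)$ is affine in $k$. Therefore
$$
\mathbb J^*(\pi)-\mathbb J(P)=\sum_i\pi_i\,D(T_{ii}\,\|\,\gamma_i),
$$
where $D$ is relative entropy. The right side vanishes exactly when (ii) holds. ∎

### B. Necessary conditions and an example

**Lemma 6** (Constraints on perfect chains). *Let $P$ be perfect.*

*(i) If $P$ is reversible, or if $n\le3$, then $P=\Pi$.*

*(ii) If $n\ge3$, then $\operatorname{nnz}(P)\ge3n$.*

*(iii) If $n\ge3$, then every node lies on a directed triangle.*

*Proof.* Regarding (i), put $N=P-\Pi$. If $P$ is reversible, then $N$ is both nilpotent and self-adjoint for the $\pi$-weighted inner product, so $N=0$.

If $n\le3$, then $N$ annihilates $\mathbf 1$ and is nilpotent on the invariant complement $\{x:\pi^\top x=0\}$. Hence its rank is at most one. Suppose $N=uv^\top\ne0$. The relations $\pi^\top u=0$ and $v^\top\mathbf 1=0$ force each of $u,v$ to have at least two nonzero entries. Their supports are disjoint because $u_iv_i=0$, which is impossible for $n\le3$.

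Regarding (ii), every node has a self-loop because $p_{ii}=\pi_i$. Let $P_{-i}$ be $P$ with row and column $i$ deleted. Since $\det(I-zP)=1-z$, Cramer's rule gives
$$
\det(I-zP_{-i})=(1-z)\Big(1+\frac{\pi_iz}{1-z}\Big)=1-(1-\pi_i)z .
$$
So $P_{-i}$ has exactly one nonzero eigenvalue, counted with multiplicity. Each of its strongly connected components has positive trace and so contributes such an eigenvalue. The graph therefore remains strongly connected after any one node is deleted. It follows that every node has at least two out-neighbors besides itself.

Regarding (iii), fix $i$ and put $w_j=p_{ij}p_{ji}$. The equation $(P^2)_{ii}=\pi_i$ gives
$$
\sum_{j\ne i}w_j=\pi_i(1-\pi_i). \tag{1}
$$
Suppose $i$ lies on no directed triangle. Since $\pi_j<1-\pi_i$ for $j\neq i$,
$$
(P^3)_{ii}=\pi_i^3+\sum_{j\ne i}w_j(2\pi_i+\pi_j)<\pi_i^3+\pi_i(1-\pi_i)(1+\pi_i)=\pi_i ,
$$
a contradiction. ∎

In particular, the ring and the grid tested in [1] do not attain the bound. On any incomplete graph that does attain it, every maximizer is nonreversible, in agreement with the numerical observations in [1].

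**Example 7** (Perfect chains with bounded entropy rate). Define doubly stochastic matrices by $Q_0=[1]$ and
$$
Q_{\ell+1}=\frac12\begin{bmatrix}Q_\ell&I\\Q_\ell&Q_\ell\end{bmatrix},
\qquad\text{so that}\qquad
Q_2=\frac14\begin{bmatrix}1&1&2&0\\1&1&0&2\\1&1&1&1\\1&1&1&1\end{bmatrix}.
$$
A diagonal block of $Q_{\ell+1}^k$ is $2^{-k}$ times a sum of $2^{k-1}$ products, one for each closed walk on the two block indices. No closed walk uses only the upper right block, so each product is a positive power of $Q_\ell$. By induction, all diagonal entries of $Q_\ell^k$ equal $2^{-\ell}$, and $Q_\ell$ is perfect.

The entropy rates satisfy $h_{\ell+1}=\log2+\frac34h_\ell$, so they stay below $4\log 2$. By comparison, independent uniform sampling has entropy rate $\log n$.

## IV. Perfect chains on sparse graphs

### A. A construction with nearly linearly many edges

**Theorem 8** (Sparse perfect chains). *Let $\pi>0$ be any probability vector on $n\ge2$ nodes. Put $L=\lceil\log_2n\rceil$ and $\kappa=\pi_{\max}/\pi_{\min}$. There is a chain $P\in\mathcal M_\pi$ such that*

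*(i) $\operatorname{nnz}(P)<n(L+1)(L+2)$;*

*(ii) every out-degree is less than $4\kappa(L+1)(L+2)$;*

*(iii) $P^L=\Pi$.*

*It can be computed from $\pi$ with polynomially many arithmetic operations.*

**Remark 9** (Tightness). By Lemma 6(ii), part (i) is optimal up to a factor $O(\log^2n)$. The factor $\kappa$ in (ii) cannot be dropped. Indeed, $w_j\le(P^2)_{jj}=\pi_j$ in (1). So if $\pi_1=1/2$ and the other entries are equal, node $1$ needs at least $(n-1)/2=\kappa/2$ out-neighbors.

We start from a single state and repeatedly split every state in two. If the current chain reaches stationarity in $\ell$ steps, then preserving geometric return times imposes only $\ell+1$ linear conditions on each split. Most outgoing edges can therefore be given entirely to one of the two new states.

**Lemma 10** (Splitting step). *Let $P$ be an $m\times m$ stochastic matrix with out-degrees $d_i$, and let $\pi>0$ be a probability vector. Suppose that $(P^k)_{ii}=\pi_i$ for all $i$ and all $k\ge1$, and that $P^\ell=\mathbf 1\pi^\top$ for some $\ell\ge0$.*

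*Give each state $i$ one or two children $x$, with weights $\theta_x>0$ summing to one, and put $\pi'_x=\theta_x\pi_i$. Then there is a stochastic matrix $P'$ on the children such that*

*(i) $(P'^k)_{xx}=\pi'_x$ for all $x$ and all $k\ge1$, and $P'^{\,\ell+1}=\mathbf 1\pi'^\top$;*

*(ii) $\operatorname{nnz}(P')\le2\big(\operatorname{nnz}(P)+(\ell+2)m\big)$, and a child $x$ of $i$ has out-degree at most $2(\theta_xd_i+\ell+2)$.*

*Proof.* We first define a nonnegative matrix $R$, with rows indexed by children and columns by old states. If $i$ has a single child, that child's row is row $i$ of $P$.

If $i$ has two children $x$ and $\bar x$, introduce a variable $y_j\in[0,1]$ for each of the $d_i$ out-neighbors $j$ of $i$. Consider the $\ell+2$ equations
$$
\sum_jy_j\,p_{ij}(P^k)_{ji}=\theta_x\pi_i\quad(0\le k\le\ell),
\qquad
\sum_jy_j=\theta_xd_i. \tag{2}
$$
The constant vector $y_j=\theta_x$ is a solution, because $(P^{k+1})_{ii}=\pi_i$. By Lemma 1, we may choose a solution with at most $\ell+2$ fractional coordinates. Set
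$$
R_{xj}=\frac{y_jp_{ij}}{\theta_x},\qquad R_{\bar xj}=\frac{(1-y_j)p_{ij}}{\theta_{\bar x}},
$$
and set the other entries of these rows to zero.

The vector $\mathbf 1-y$ solves (2) with $\theta_{\bar x}$ in place of $\theta_x$. Moreover, $P^k=P^\ell$ for $k\ge\ell$. Hence every child $x$ of every state $i$ satisfies
$$
(RP^k)_{xi}=\pi_i\qquad\text{for all }k\ge0. \tag{3}
$$
Taking $k=\ell$ in (3) shows that $R\mathbf 1=\mathbf 1$.

Define $S_{ix}=\theta_x$ if $x$ is a child of $i$, and $S_{ix}=0$ otherwise. Then $S\mathbf 1=\mathbf 1$, $\pi^\top S=\pi'^\top$ and $SR=P$. Put $P'=RS$, which is stochastic.

Regarding (i), we have $P'^{\,k+1}=RP^kS$ for $k\ge0$. For a child $x$ of $i$, equation (3) gives
$$
(P'^{\,k+1})_{xx}=(RP^k)_{xi}\,\theta_x=\pi'_x .
$$
Also, $P'^{\,\ell+1}=R\mathbf 1\pi^\top S=\mathbf 1\pi'^\top$.

Regarding (ii), the rows of $R$ belonging to the children of $i$ have at most $d_i+\ell+2$ nonzero entries in total. By the last equation in (2), at most $\theta_xd_i$ coordinates of $y$ equal one. So row $x$ has at most $\theta_xd_i+\ell+2$ nonzero entries, and the same argument applies to $\bar x$. Right multiplication by $S$ at most doubles the number of nonzero entries in each row. ∎

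*Proof of Theorem 8.* Start with the partition $\mathcal V_0=\{V\}$. Obtain $\mathcal V_{\ell+1}$ from $\mathcal V_\ell$ by dividing each part that is not a singleton into two parts whose sizes differ by at most one. Then $\mathcal V_\ell$ has at most $2^\ell$ parts, each of size $\lfloor n/2^\ell\rfloor$ or $\lceil n/2^\ell\rceil$. In particular, $\mathcal V_L$ consists of singletons.

Write $\pi(x)$ for the mass of a part $x$. Starting from $P_0=[1]$, apply Lemma 10 for $\ell=0,\dots,L-1$, with $\theta_x=\pi(x)/\pi(i)$ for a child $x$ of $i$. This produces chains $P_\ell$ on $\mathcal V_\ell$. The last one, $P=P_L$, satisfies $P^L=\Pi$, which gives (iii) and $\pi^\top P=\pi^\top$. It is perfect by Theorem 5.

Regarding (i), Lemma 10(ii) gives
$$
\frac{\operatorname{nnz}(P_{\ell+1})}{2^{\ell+1}}\le\frac{\operatorname{nnz}(P_\ell)}{2^\ell}+\ell+2 .
$$
Thus $\operatorname{nnz}(P)\le2^L(L+1)(L+2)/2$, and $2^L<2n$.

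Regarding (ii), let $d_x$ be the out-degree of $x\in\mathcal V_\ell$ in $P_\ell$, and put $b_x=2^\ell\pi(x)$. Each part of $\mathcal V_\ell$ has at least $n/2^{\ell+1}$ nodes, so $b_x\ge n\pi_{\min}/2$. A child $x$ of $i\in\mathcal V_\ell$ has $b_x=2\theta_xb_i$, and therefore
$$
\frac{d_x}{b_x}\le\frac{d_i}{b_i}+\frac{4(\ell+2)}{n\pi_{\min}} .
$$
At the root, the ratio is $1\le4/(n\pi_{\min})$. At level $L$ it is thus at most $2(L+1)(L+2)/(n\pi_{\min})$, while $b_x<2n\pi_{\max}$. This proves (ii).

There are $n-1$ splits. Each needs at most $L$ matrix powers and at most $n$ kernel computations, so the number of arithmetic operations is polynomial. ∎

### B. An obstruction to bounded degree

Call $P$ *vertex-transitive* if the group $\Gamma$ of permutations $g$ with $p_{g(i)g(j)}=p_{ij}$ for all $i,j$ acts transitively on $V$. Every random walk on a finite group is of this kind.

**Theorem 11** (Symmetric perfect chains have unbounded degree). *For every $d$, there is an $n_0$ such that no vertex-transitive perfect chain on more than $n_0$ nodes has out-degree at most $d$.*

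*Proof.* Let $P$ be vertex-transitive and perfect, with out-degree at most $d$. Every $\Gamma$-orbit of edges contains an edge leaving node $1$, so there are at most $d$ orbits. Let $E_1=I,E_2,\dots,E_d$ be their $0$–$1$ matrices, padded with zero matrices if necessary. Put $E(x)=\sum_ax_aE_a$. Then $P=E(x^P)$ for some $x^P\in\mathbb R^d$ with $x_1^P=1/n$.

Every product of the $E_a$ has constant diagonal. Hence the polynomial $f_k(x)=(E(x)^k)_{11}=\frac1n\operatorname{tr}E(x)^k$ satisfies
$$
\frac{\partial f_k}{\partial x_a}=k\,\big(E_aE(x)^{k-1}\big)_{11}\in k\,\mathbb Z[x_1,\dots,x_d]. \tag{4}
$$
It is homogeneous of degree $k$, with nonnegative integer coefficients summing to at most $d^k$. For fixed $k$ and $d$, there are only finitely many such polynomials. By Theorem 5, $f_k(x^P)=x_1^P$.

Suppose such chains exist with $n\to\infty$. By a diagonal argument, pass to a subsequence along which each $f_k$ is eventually the same polynomial. Using these limiting polynomials, define
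$$
W=\{x\in\mathbb R^d:f_k(x)=x_1\text{ for all }k\ge1\}.
$$
By Hilbert's basis theorem, finitely many of these equations define $W$. So $W$ contains $x^P$ for all sufficiently late terms of the subsequence.

The projection of $W$ to the first coordinate is therefore infinite. Being semialgebraic, it contains an interval. Semialgebraic surjections have semialgebraic sections, and semialgebraic functions of one variable are piecewise differentiable [10, Chapters 6–7]. Thus there is a curve $x(t)\in W$ with $x_1(t)=t$ that is differentiable at some $t_0$.

Let $\mathcal R\subset\mathbb R$ be the ring generated by the coordinates of $x(t_0)$ and $\dot x(t_0)$. Differentiating $f_k(x(t))=t$ and using (4) gives $1\in k\mathcal R$ for every $k\ge1$. But the quotient of a finitely generated ring by a maximal ideal is a finite field [12, Chapter 7, Exercise 6]. Taking $k$ to be the characteristic of this field gives a contradiction. ∎

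## V. The maximizers on the complete graph

The stochastic matrices with stationary distribution $\pi$ form a polytope of dimension $(n-1)^2$. The maximizers retain almost all of these degrees of freedom.

**Theorem 12** (Dimension of the set of maximizers). *For every $\pi>0$,*

*(i) $\mathcal M_\pi=\{\Pi\}$ if and only if $n\le3$;*

*(ii) $n^2-2n^{3/2}-O(n)\;\le\;\dim\mathcal M_\pi\;\le\; n^2-2n^{3/2}+O(n^{5/4})$.*

*Both statements remain true under the additional constraints $p_{ij}\ge\epsilon$, for any $\epsilon<\pi_{\min}$.*

The term $2n^{3/2}$ comes from a trade-off. Requiring $(P-\Pi)^\ell=0$ costs about $n^2/\ell$ dimensions, and the diagonals of the lower powers cost about $n\ell$ more. Lemmas 13–15 make this precise and together prove the theorem.

### A. Removing the stationary distribution

**Lemma 13** (Reduction to $\mathcal Z_n$). *Theorem 12(i) holds, and $\dim\mathcal Z_{n-2}\le\dim\mathcal M_\pi\le\dim\mathcal Z_n$ for $n\ge3$. The same is true under the constraints $p_{ij}\ge\epsilon$, where $\epsilon<\pi_{\min}$.*

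*Proof.* The upper bound follows from Theorem 5. For the lower bound, let $\rho=(\pi_2,\dots,\pi_{n-1})^\top$, and for $Z\in\mathcal Z_{n-2}$ put
$$
N(Z)=\begin{bmatrix}0&-\rho^\top Z/\pi_1&\rho^\top Z\mathbf 1/\pi_1\\0&Z&-Z\mathbf 1\\0&0&0\end{bmatrix}.
$$
Then $N(Z)\mathbf 1=0$ and $\pi^\top N(Z)=0$. The block triangular form shows that $N(Z)\in\mathcal Z_n$. So for small $Z$, the matrix $\Pi+N(Z)$ is a perfect chain with all entries above $\epsilon$.

The map $Z\mapsto N(Z)$ is injective. Since $\mathcal Z_{n-2}$ is a cone, restricting it to a ball about zero does not change its dimension. This proves the lower bound.

For $n\ge4$, the cone $\mathcal Z_{n-2}$ contains nonzero strictly triangular matrices, so $\Pi$ is not the only maximizer. Lemma 6(i) covers $n\le3$. ∎

### B. The lower bound

**Lemma 14** (Lower bound on the dimension). *$\dim\mathcal Z_m\ge m^2-2m^{3/2}-O(m)$.*

*Proof.* Put $h=\lfloor\sqrt m/2\rfloor$ and $r=\lfloor m/(2h)\rfloor$, with $m$ large enough that $r\ge8$. Let $M$ be the nilpotent Jordan matrix, with ones above the diagonal, that has $r$ blocks of size $2h$ and at most one smaller block. By Lemma 3,
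$$
\dim\mathcal O(M)\ge m^2-2h(r+1)^2=m^2-m^{3/2}-O(m).
$$

Let $U$ be the space of $m\times(2h-1)$ arrays with zero column sums, so that $\dim U\le m^{3/2}$. Define $\Phi:\mathcal O(M)\to U$ by $\Phi(N)_{ik}=(N^k)_{ii}$. Since $N^{2h}=0$, we have $\Phi^{-1}(0)\subset\mathcal Z_m$. By the implicit function theorem, it suffices to find a zero of $\Phi$ at which its differential is onto.

*Step 1: a family on which $\Phi$ is affine.* Let $B$ consist of the first $h$ indices of each of the $r$ large blocks, and let $A$ be its complement. If $X$ is supported on $A\times B$, then $X^2=0$. So for $N\in\mathcal O(M)$, the matrix $N_X=(I+X)N(I-X)$ is similar to $N$, and
$$
N_X^k=N^k+XN^k-N^kX-XN^kX .
$$
The last term is supported on $A\times B$ and has zero diagonal. Therefore $\Phi(N_X)=\Phi(N)+\Lambda(X)$, where column $k$ of $\Lambda(X)$ is
$$
\sum_{a\in A,\;b\in B}X_{ab}\,(N^k)_{ba}\,(e_a-e_b). \tag{5}
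$$
If the linear map $\Lambda$ is onto $U$, then some $N_X$ is a zero of $\Phi$, and the differential of $\Phi$ is onto there.

*Step 2: the available maps $\Lambda$.* Take invertible $F\in\mathbb R^{B\times B}$ and $G\in\mathbb R^{A\times A}$. Conjugating $M$ by the block diagonal matrix with blocks $F$ and $G^{-1}$ gives an $N$ with $(N^k)_{BA}=F(M^k)_{BA}G$.

In each large block, assign the monomial $z^t$ to positions $h-t$ and $h+1+t$, for $0\le t<h$. Row $b$ of $F$ then becomes an $r$-tuple $f_b(z)$ of polynomials of degree less than $h$. Column $a$ of $G$ becomes such a tuple $g_a(z)$, if its entries in the smaller block are ignored. Positions $h-t$ and $h+1+t'$ are $t+t'+1$ steps apart, so
$$
\sum_{k\ge1}(N^k)_{ba}\,z^{k-1}=f_b(z)\cdot g_a(z). \tag{6}
$$
Formulas (5) and (6) define $\Lambda$ for arbitrary $F$ and $G$. Surjectivity is an open condition, and invertible matrices are dense. It is therefore enough to find any tuples $f_b,g_a$ for which $\Lambda$ is onto.

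*Step 3: a surjective choice.* Partition $A=C_0\cup C_2$ and $B=C_1\cup C_3$ into classes of size at least $2h-1$, with subscripts taken modulo $4$. Give each index $v$ a label $\lambda(v)\in\{0,\dots,2h-2\}$ so that every label occurs in every class.

Reserve a separate pair of tuple positions for each $c\in\{0,1,2,3\}$. In the pair reserved for $c$:

- every index in $C_{c+1}$ receives $(1,z^{h-1})$;
- an index $v\in C_c$ receives $(z^{\lambda(v)},0)$ if $\lambda(v)<h$, and $(0,z^{\lambda(v)-h+1})$ otherwise.

All other entries are zero. For $v\in C_c$ and $u\in C_{c+1}$, the product in (6) equals $z^{\lambda(v)}$. Hence the image of $\Lambda$ contains the array with $e_v-e_u$ in column $\lambda(v)+1$ and zeros elsewhere.

Fix $k$ and choose $v_c\in C_c$ with label $k-1$. Joining each $v_c$ to all of $C_{c+1}$ gives a connected graph on all $m$ indices. The corresponding differences span the vectors with zero sum, so $\Lambda$ is onto. ∎

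### C. The upper bound

For the converse, we must show that the diagonal equations are nearly independent outside a small exceptional set.

**Lemma 15** (Upper bound on the dimension). *$\dim\mathcal Z_m\le m^2-2m^{3/2}+O(m^{5/4})$.*

*Proof.* There are finitely many nilpotent similarity classes, so it suffices to bound $\dim(\mathcal Z_m\cap\mathcal O)$ for each class $\mathcal O=\mathcal O(M)$.

Put $s=\lceil4m^{3/4}\rceil$, with $m$ large enough that $4s\le m$. Let $\ell$ be the largest integer in $[0,3\sqrt m]$ with $\operatorname{rank}M^\ell\ge4s$. Let $\mathcal Q$ be the real span of $z,\dots,z^\ell$. Then
$$
\operatorname{rank}\big(q(M)-\lambda I\big)\ge4s\qquad\text{for all } q\in\mathcal Q\setminus\{0\},\ \lambda\in\mathbb R. \tag{7}
$$
Indeed, this matrix is invertible if $\lambda\ne0$. If $\lambda=0$, it equals $M^j$ times an invertible matrix, for some $j\le\ell$.

Define $\Phi:\mathcal O\to\mathbb R^{m\times\ell}$ by $\Phi(N)_{ik}=(N^k)_{ii}$. Linear combinations of its components have the form $\sum_i q_i(N)_{ii}$, where $\mathbf q=(q_1,\dots,q_m)\in\mathcal Q^m$. The derivative of such a combination along $XN-NX$ is $\sum_{i,j}X_{ij}\big((q_i-q_j)(N)\big)_{ji}$. Thus the differential of $\Phi$ at $N$ has rank $m\ell-\dim K(N)$, where
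$$
K(N)=\big\{\mathbf q\in\mathcal Q^m:\big((q_i-q_j)(N)\big)_{ji}=0\text{ for all }i,j\big\}.
$$
Call $\mathbf q$ *rich* if it has at least $2s$ distinct entries.

*Step 1: for rich $\mathbf q$, the set $\{N\in\mathcal O:\mathbf q\in K(N)\}$ has codimension at least $s^2/2$ in $\mathcal O$.*

Choose disjoint index sets $A,B$ of size $s$ such that $q_{ab}=q_a-q_b\ne0$ for all $a\in A$ and $b\in B$. Write $N=gMg^{-1}$. Let $u_b$ be row $b$ of $g$, and let $v_a$ be column $a$ of $g^{-1}$.

Let $\mathcal H$ be the set of all families $(u,v)$ in which the $u_b$ are independent, the $v_a$ are independent, and $u_bv_a=0$ for all $a,b$. It has dimension $sm+s(m-s)$. The map $g\mapsto(u,v)$ is onto $\mathcal H$: extend the $v_a$ to a basis of the common kernel of the $u_b$, and add vectors dual to the $u_b$, to obtain the columns of $g^{-1}$.

For each of the maps $g\mapsto N$ and $g\mapsto(u,v)$, the fibers are translates of one another in $GL_m$. By Lemma 2, it suffices to prove that the equations
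$$
u_b\,q_{ab}(M)\,v_a=0\qquad(a\in A,\ b\in B) \tag{8}
$$
define a set of codimension at least $s^2/2$ in $\mathcal H$.

Fix $a$. For $b\in B$, let $W_b$ be the span of the vectors $u_{b'}$ and $u_{b'}q_{ab'}(M)$ over $b'\in B$ with $b'<b$. Then $\dim W_b\le2s-2$. Call $b$ *deficient for $a$* if $u_b$ and $u_bq_{ab}(M)$ are linearly dependent modulo $W_b$.

In that case, either $u_b\in W_b$ or $u_b(q_{ab}(M)-\lambda I)\in W_b$ for some real $\lambda$. Given the earlier rows, (7) confines such a $u_b$ to a set of dimension at most
$$
(m-4s)+(2s-2)+1<m-2s .
$$
So the families $u$ for which some $a$ has at least $s/4$ deficient indices form a set of codimension at least $s^2/2$. The same holds for the part of $\mathcal H$ lying over them.

For every other $u$ and every $a$, the vectors $u_b$ and $u_bq_{ab}(M)$ span a space of dimension at least $3s/2$. Under (8), all these vectors annihilate $v_a$. Each of the $s$ vectors $v_a$ then has at most $m-3s/2$ degrees of freedom instead of $m-s$. This again gives codimension at least $s^2/2$.

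*Step 2: the exceptional set.* Let $\mathcal O'$ be the set of $N\in\mathcal O$ for which $K(N)$ contains a rich tuple. Since $\dim\mathcal Q^m=m\ell$, Step 1 and Lemma 2 give
$$
\dim\mathcal O'\le\dim\mathcal O+m\ell-s^2/2\le m^2-5m^{3/2}.
$$

*Step 3: the remaining matrices.* If $N\in\mathcal O\setminus\mathcal O'$, then $K(N)$ is covered by finitely many subspaces of dimension at most $2s\ell$, one for each partition of the indices into fewer than $2s$ classes. So the differential of $\Phi$ at $N$ has rank at least $(m-2s)\ell$. By the implicit function theorem and Lemma 3,
$$
\dim\big(\mathcal Z_m\cap(\mathcal O\setminus\mathcal O')\big)\le m^2-\sum_j\mu_j^2-(m-2s)\ell .
$$

If $\ell=\lfloor3\sqrt m\rfloor$, then $(m-2s)\ell\ge2m^{3/2}$ for large $m$, and we are done. Otherwise, the maximality of $\ell$ gives $\mu_1+\dots+\mu_{\ell+1}>m-4s$. By the Cauchy–Schwarz and arithmetic–geometric mean inequalities,
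$$
\sum_j\mu_j^2+(m-2s)\ell\;\ge\;\frac{(m-4s)^2}{\ell+1}+(m-4s)(\ell+1)-m\;\ge\;2(m-4s)^{3/2}-m .
$$
The last expression is $2m^{3/2}-O(m^{5/4})$. ∎

## VI. Application to robotic surveillance

The rational intruder of [1] picks a node $i$ according to $\pi$. It waits until the robot has been away for $s$ steps and then attacks for $\tau$ steps. Against a perfect chain, it is captured with probability
$$
\mathbb P(T_{ii}\le s+\tau\mid T_{ii}>s)=1-(1-\pi_i)^\tau ,
$$
whatever $s$ it chooses. In fact, the visits to $i$ form an i.i.d. Bernoulli sequence. No observation made at a single node can distinguish the chain of Theorem 8 from independent sampling.

**Corollary 16** (Optimal defense against short attacks). *Let $\tau=1$, and allow the intruder any $s$ with $\mathbb P(T_{ii}>s)>0$. An irreducible chain with stationary distribution $\pi$ guarantees a capture probability of at most $\sum_i\pi_i^2$, with equality exactly when it is perfect. Hence $O(n\log^2n)$ edges suffice for an optimal defense.*

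*Proof.* Let $c_i=\inf_s\mathbb P(T_{ii}=s+1\mid T_{ii}>s)$, so that the guaranteed capture probability is $\sum_i\pi_ic_i$. We have $\mathbb P(T_{ii}>s)\le(1-c_i)^s$. Summing over $s\ge0$ and using $\mathbb E[T_{ii}]=1/\pi_i$ gives $c_i\le\pi_i$. Equality holds exactly when $T_{ii}$ is geometric. Now apply Theorems 5 and 8. ∎

## VII. Conclusion

For every stationary distribution, a suitable graph with $O(n\log^2n)$ edges has exactly the same maximum return time entropy as the complete graph. On the complete graph itself, the maximizers form a set of dimension $n^2-2n^{3/2}+O(n^{5/4})$.

Three questions remain. First, we have not closed the gap between $3n$ and $O(n\log^2n)$ edges, since Theorem 11 excludes bounded degree only under symmetry. Second, our construction chooses the graph and does not control individual in-degrees. It would be useful to know which prescribed graphs, such as random graphs, support a perfect chain. Third, all our results assume unit travel times.

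## References

[1] X. Duan, M. George, and F. Bullo, "Markov chains with maximum return time entropy for robotic surveillance," arXiv:1803.07705, 2018.

[2] X. Duan and F. Bullo, "Markov chain-based stochastic strategies for robotic surveillance," arXiv:2008.09050, 2020.

[3] Y. John, G. Díaz-García, J. R. Marden, and F. Bullo, "Deceptive stochastic patrolling via Markov chain lifting," arXiv:2610.10903, 2026.

[4] I. Brosh and Y. Gerchak, "Markov chains with finite convergence time," *Stochastic Processes and their Applications*, vol. 7, 1978.

[5] J.-C. Delvenne, R. Carli, and S. Zampieri, "Optimal strategies in the average consensus problem," *Systems & Control Letters*, vol. 58, 2009.

[6] A. L. Vyshnevetskiy and E. M. Zhmud', "Random walks on finite groups converging after finite number of steps," *Algebra and Discrete Mathematics*, no. 2, pp. 123–129, 2008.

[7] R. F. Williams, "Classification of subshifts of finite type," *Annals of Mathematics*, vol. 98, 1973.

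[8] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Applied Mathematics*, vol. 3, 1981.

[9] A. E. Zalesskii, "On a problem of Kaplansky," *Soviet Mathematics Doklady*, vol. 13, 1972.

[10] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[11] F. R. Gantmacher, *The Theory of Matrices*, vol. 1. Chelsea, 1959.

[12] M. F. Atiyah and I. G. Macdonald, *Introduction to Commutative Algebra*. Addison-Wesley, 1969.
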